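# Counting and Finding the Significant Modes of a Gaussian Kernel Density Estimate: Tight $(\log d)^{\Theta(d)}$ Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Modal clustering keeps those peaks of a Gaussian kernel density estimate (KDE) that rise clearly above their surroundings. The known bounds on the number of such peaks, and on the time needed to find the highest one, grow at least like $d^{\Omega(d)}$ once the data spread over a few bandwidths in each of $d$ directions. We show that the true order is $(\log d)^{\Theta(d)}$. If the data density is bounded by $M$, the smoothed density has at most $(\varepsilon M)^{-1}(C\log(d/\varepsilon))^{2d}$ modes of prominence $\varepsilon M$. The same bound holds for every KDE on $n$ points, with $M$ the peak of the KDE whose kernel has half the variance. These modes can be located in time $\mathrm{poly}(n,1/\varepsilon)(C\log(d/\varepsilon))^{O(d)}$. No separation, stability or non-degeneracy is assumed. For constant $\varepsilon$, both bounds are optimal up to the constant in the exponent, the first unconditionally and the second under randomized Gap-ETH. The main tool is a dimension-free error bound for polynomial interpolation at random nodes.

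## 1 Introduction

We consider the modes of a Gaussian-smoothed distribution. Let $\mu$ be a probability measure on $\mathbb R^d$ and let $\phi_s$ be the density of $N(0,sI)$. Taking the bandwidth as the unit of length, the function of interest is
$$f=\mu*\phi_1 .$$
When $\mu$ is an empirical measure, $f$ is the Gaussian KDE. Its highest peak is a robust estimate of location, and its other peaks define clusters. Shallow peaks may be sampling artifacts, so statistical procedures retain only those of sufficient prominence (Chazal et al. 2013; Fasy et al. 2014). Two questions follow: how many significant modes can there be, and how long does it take to find them?

Earlier work falls into a geometric line and an algorithmic line. On the geometric side, a Gaussian mixture can have many more modes than components (Edelsbrunner, Fasy, and Rote 2013; Améndola, Engström, and Haase 2020). Améndola and Rodriguez (2026) show that the number is always finite and pose its growth as an open problem. Prominent peaks of a general function can be counted through its Lipschitz constant (Cohen-Steiner et al. 2010), or through polynomial approximation on small cubes (Yomdin 1985; Buhovsky et al. 2022). These methods are designed for fixed dimension, and the balls or cubes they use cost a factor $d^{\Omega(d)}$ per unit volume.

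On the algorithmic side, Lee et al. (2021) combine Taylor expansion with real algebraic geometry. They approximate the global mode in time $n(\log\frac{d}{\varepsilon\rho})^{O(d)}$, where $\rho$ is the height of the mode relative to that of a single kernel. If the data spread over a few bandwidths in every direction, then $\rho$ is exponentially small and this bound is again $d^{\Omega(d)}$. In high dimension, Shenmaier (2019) gives time $d\,n^{O(\log n)}$ at constant accuracy. Luo, Musco, and Widdershoven (2023) ask for lower bounds or polynomial-time algorithms for the Gaussian kernel.

This paper answers both questions when prominence and error are measured on the scale of the data density. In both cases the order is $(\log d)^{\Theta(d)}$. For $d=\Theta(\log n)$, the running time falls from $n^{O(\log\log n)}$ to $n^{O(\log\log\log n)}$, and the triple logarithm is necessary.

The improvement comes from a new way of approximating $f$ near an unknown point $z$. We take $K=O(\log(d/\varepsilon))$ independent noisy copies of $z$ and read one derivative at each copy. The copies lie at distance about $\sqrt{d/K}$ from $z$, so they are cheap to guess. They nevertheless determine a polynomial of degree less than $K$ that is accurate to $O(2^{-K})$ around $z$.

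Section 2 gives the notation and the procedure. Section 3 states the results, Section 4 proves them, and Section 5 records what remains open.

## 2 Model and Methodology

### 2.1 Model Setup

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Hilbert–Schmidt norm of a tensor, $B(z,r)$ for a closed ball and $G$ for a standard Gaussian vector. Put $T_s\psi=\psi*\phi_s$. Our reference scale is
$$M(\mu)=\sup_x\,(\mu*\phi_{1/2})(x).$$
It is finite for every $\mu$, and it is at most the supremum of the density of $\mu$ whenever that density exists. Since $f=T_{1/2}(\mu*\phi_{1/2})$ and $\phi_{1/2}\le 2^{d/2}\phi_1$,
$$\max f\le M(\mu)\le 2^{d/2}\max f. \tag{1}$$
This scale also governs sampling noise. Indeed $\phi_1^2=(4\pi)^{-d/2}\phi_{1/2}$, so a KDE built on $n$ independent draws from $\mu$ has pointwise variance at most $(4\pi)^{-d/2}M(\mu)/n$.

**Definition 1.** A *$\delta$-cluster* of $f$ is a nonempty bounded open set $U$ such that
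$$\max_{\overline U}f\ \ge\ \max_{\partial U}f+\delta .$$
The number of modes of prominence $\delta$, written $N_\delta(f)$, is the largest number of pairwise disjoint $\delta$-clusters.

For example, if $a>0$, a connected component of $\{f>a\}$ on which $f$ reaches $a+\delta$ is a $\delta$-cluster. A cluster may have any shape, and its maximizers may be degenerate.

### 2.2 Interpolation at Random Nodes

**Definition 2.** Let $F:\mathbb R^d\to\mathbb R$ be smooth and let $y_0,\dots,y_{K-1}\in\mathbb R^d$. The *Abel–Gontcharoff interpolant* of $F$ is the polynomial $P$ of degree less than $K$ satisfying
$$\nabla^jP(y_j)=\nabla^jF(y_j),\qquad j=0,\dots,K-1 .$$

The $j$-th condition determines the homogeneous part of degree $j$ from the parts of higher degree. Hence $P$ exists and is unique, and its part of degree greater than $j$ depends only on $y_{j+1},\dots,y_{K-1}$. The interpolant is classical; see Cavaretta, Micchelli, and Sharma (1980) for several variables.

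### 2.3 The Mode-Listing Procedure

Fix $\varepsilon\in(0,1/2]$ and a number $M\ge M(\mu)$. Set
$$K=\lceil 25+3\log_2(d/\varepsilon)\rceil,\quad s=\frac1{64K},\quad \tau=\frac{\varepsilon}{16d},\quad r=\frac\varepsilon8,\quad \eta=2^{-20}\Big(\frac\varepsilon d\Big)^3, \tag{2}$$
and let $\Theta(x)=(\cos x_1,\sin x_1,\dots,\cos x_d,\sin x_d)$. One *trial* consists of four steps.

1. Draw $\xi$ uniformly from $[-\tau,\tau]^{2d}$. Put $\psi=(\mu*\phi_{1/2})/M+e^{1/4}\langle\xi,\Theta\rangle$ and $F=T_{1/2-s}\psi$.
2. Independently of $\xi$, draw $w$ from the density $f$. Given $w$, draw $y_0,\dots,y_{K-1}$ independently from $N(w,sI)$.
3. Form the interpolant $P$ of $F$ at these nodes. Put $Q=T_sP$, which is again a polynomial of degree less than $K$.
4. Output at least one point from every connected component of $\{\nabla Q=0\}$.

We have $|\langle\xi,\Theta\rangle|\le\varepsilon/8$ and $|\psi|\le2$. Since $T_{1/2}\Theta=e^{-1/4}\Theta$,
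$$g_\xi:=T_sF=T_{1/2}\psi=f/M+\langle\xi,\Theta\rangle .$$

## 3 Theoretical Assessments

Both upper bounds rest on the following estimate, in which the error does not depend on the dimension.

**Proposition 1.** *Let $\psi$ be measurable with $|\psi|\le2$, let $K\ge1$ and $s=1/(64K)$, and fix $z\in\mathbb R^d$. Let $P$ be the interpolant of $T_{1/2-s}\psi$ at independent nodes $y_j\sim N(z,sI)$. With probability at least $1/2$,*
$$\sup_{x\in B(z,1/16)}\big|T_{1/2}\psi(x)-T_sP(x)\big|\le4\cdot2^{-K}\qquad\text{and}\qquad\max_j|y_j-z|\le\sqrt d .$$

**Theorem 1.** *For every probability measure $\mu$ on $\mathbb R^d$, every $M\ge M(\mu)$ and every $\varepsilon\in(0,1/2]$, with $K$ as in (2),*
$$N_{\varepsilon M}(f)\le\frac{6\,(4K)^{2d}}{\varepsilon M}.$$

**Remark 1.** The factor $1/M$ represents the volume occupied by the data. The Lipschitz argument places a ball of radius $\varepsilon/2$ in each cluster and gives $(C\sqrt d/\varepsilon)^d/(\varepsilon M)$. Theorem 1 reduces the base from a power of $d$ to a power of $\log d$.

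**Theorem 2.** *Let $\mu$ be given by $n$ rational points with rational weights, let $\varepsilon\in(0,1/2]$ be rational, and let $\ell$ be the input length. Write $M=M(\mu)$. There is a randomized algorithm with running time $\mathrm{poly}(\ell,1/\varepsilon)\,K^{O(d)}$ and the following guarantees.*

*(a) For any fixed family of disjoint $\varepsilon M$-clusters, with probability at least $0.9$ it lists, for every $U$ in the family, a point $x\in U$ with $f(x)\ge\max_{\overline U}f-\varepsilon M/2$.*

*(b) With probability at least $0.9$ it returns a point $\hat x$ with $f(\hat x)\ge\max f-\varepsilon M$.*

**Remark 2.** For the same additive error, the bound of Lee et al. (2021) has base $\log\big(d/(\varepsilon(2\pi)^{d/2}M)\big)$. This is of order at least $d$ as soon as $M\le3^{-d}$. Theorem 2 removes $M$ from the base.

Replacing $\varepsilon$ by $\varepsilon/\Lambda$ gives *relative* error $\varepsilon$ whenever $M\le\Lambda\max f$. The base remains polylogarithmic in $d$ when $\Lambda/\varepsilon$ is quasi-polynomial in $d$. In the extreme case $\Lambda=2^{d/2}$ allowed by (1), the base is $O(d+\log(1/\varepsilon))$.

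The algorithm also applies when $\mu$ is known only through samples, which may be dependent.

**Corollary 1.** *Let $M\ge M(\mu)$. Let $X_1,\dots,X_n$ be a stationary Markov chain with marginal $\mu$ whose transition operator has norm at most $1-\gamma$ on the mean-zero functions in $L^2(\mu)$. If $n\ge320\,\pi^{-d}/(\gamma\varepsilon^2M^2)$, then Theorem 2, applied to the sample with accuracy $\varepsilon/4$, returns $\hat x$ with $f(\hat x)\ge\max f-\varepsilon M$ with probability at least $0.8$.*

The computational lower bound uses a standard hypothesis (Dinur 2016; Manurangsi and Raghavendra 2017). We state its bounded-occurrence form, which follows from the usual form by the reduction of Papadimitriou and Yannakakis (1991).

**Assumption 1 (Randomized Gap-ETH).** There are constants $c_0,\kappa>0$ and $\Delta\ge3$ with the following property. Consider 3-CNF formulas on $N$ variables, each occurring in at least one and at most $\Delta$ clauses. No randomized algorithm with running time $O(2^{c_0N})$ distinguishes, with probability $2/3$, satisfiable formulas from those in which every assignment satisfies at most a fraction $1-\kappa$ of the clauses.

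**Theorem 3.** *(a) There is a constant $c>0$ such that, for all sufficiently large $d$ and all $\varepsilon\in(0,1/2]$, some $\mu$ on $\mathbb R^d$ satisfies*
$$N_{\varepsilon M(\mu)}(f)\ge\frac{(\log(d/\varepsilon))^{cd}}{M(\mu)}.$$
*For $\varepsilon\ge d^{-2}$, one can take $\mu$ to be the empirical measure of $2^{60d}$ points.*

*(b) Under Assumption 1 there is a constant $c'>0$ such that no randomized algorithm with running time $\mathrm{poly}(\ell)(\log d)^{c'd}$ achieves guarantee (b) of Theorem 2. This holds even for $\varepsilon=1/2$, equal weights and $n=2^{60d}$.*

**Remark 3.** The results can be expressed through $n$ alone. A measure on $n$ points has $M(\mu)\ge\pi^{-d/2}/n$ and $\max f\le(2\pi)^{-d/2}$. If $d>2\log_2(n/\varepsilon)$, then $\max f<\varepsilon M(\mu)$ and both questions are vacuous. So, for constant $\varepsilon$ and over all dimensions, the largest number of significant modes of an $n$-point KDE is $n^{\Theta(\log\log\log n)}$. Under Assumption 1 this is also the optimal running time, up to factors polynomial in $\ell$.

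## 4 Proofs

We begin with three known facts and an elementary lemma.

**Lemma 1** (Bogachev 1998, Chapter 1). *(a) (Poincaré inequality) Let $Y,Y'\sim N(z,sI)$ be independent. If $h$ is a smooth tensor-valued function whose gradient has polynomial growth, then $\mathbb E\|h(Y)-h(Y')\|^2\le2s\,\mathbb E\|\nabla h(Y)\|^2$.*

*(b) (Parseval identity for Hermite expansions) For bounded measurable $\psi$ and $t>0$,*
$$\sum_{k\ge0}\frac{t^k}{k!}\|\nabla^kT_t\psi(x)\|^2=T_t(\psi^2)(x).$$

**Lemma 2** (Milnor 1964; Renegar 1992; Basu, Pollack, and Roy 2006). *Let $Q$ be a real polynomial of degree at most $K$ in $d$ variables, where $K\ge2$. The set $\{\nabla Q=0\}$ has at most $(2K)^d$ connected components, and $Q$ is constant on each. If the coefficients are dyadic numbers of at most $L$ bits, then $2^{-L}$-approximations to a finite set meeting every component can be computed in time $\mathrm{poly}(L)K^{O(d)}$.*

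**Lemma 3** (Expander codes; Sipser and Spielman 1996). *There are constants $\alpha>0$ and $\Delta$ such that, for every large even $N$, there is a system of at most $N/2$ homogeneous parity checks on $N$ bits with the following properties. Each check involves at most $\Delta$ bits, and each bit occurs in at least one and at most $\Delta$ checks. Every word of weight $k\le\alpha N$ violates at least $k$ checks.*

The next lemma is a continuous version of the isolation argument of Mulmuley, Vazirani, and Vazirani (1987).

**Lemma 4.** *Let $g$ be continuous on a compact set $A\subset\mathbb R^d$, and let $\xi$ be uniform on $[-\tau,\tau]^{2d}$. Let $S(\xi)$ be the set of points of $A$ at which $g+\langle\xi,\Theta\rangle$ is within $\eta$ of its maximum over $A$. The expected $\ell_1$-diameter of $\Theta(S(\xi))$ is at most $6d\sqrt{\eta/\tau}$.*

*Proof.* Let $V(\xi)$ be the maximum. It is $1$-Lipschitz in each coordinate. For $x,x'\in S(\xi)$ and $h>0$,
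$$V(\xi+he_i)\ge V(\xi)-\eta+h\Theta_i(x),\qquad V(\xi-he_i)\ge V(\xi)-\eta-h\Theta_i(x').$$
Hence $\Theta_i(x)-\Theta_i(x')\le(D_i+2\eta)/h$, where $D_i=V(\xi+he_i)-2V(\xi)+V(\xi-he_i)$. Viewing $V$ as a function of $\xi_i$ alone,
$$\int_{-\tau}^{\tau}D_i\,d\xi_i=\int_0^h\Big([V(\tau+u)-V(\tau+u-h)]-[V(u-\tau)-V(u-\tau-h)]\Big)du\le2h^2 .$$
So the expected width in coordinate $i$ is at most $h/\tau+2\eta/h$. Take $h=\sqrt{\eta\tau}$ and sum over the $2d$ coordinates. ∎

### 4.1 Proof of Proposition 1

The proof applies the Poincaré inequality once per degree. Li and Liu (2022) use a related iteration, also with independent copies, to estimate moment tensors.

Let $F=T_{1/2-s}\psi$ and $R=F-P$. Let $Y\sim N(z,sI)$ be independent of the nodes, and put $E_j=\mathbb E\|\nabla^jR(Y)\|^2$, with the expectation taken over $Y$ and the nodes.

Fix $j<K$. Let $P_{>j}$ be the part of $P$ of degree greater than $j$, and put $h=\nabla^j(F-P_{>j})$. The function $\nabla^jR$ differs from $h$ by a constant tensor and vanishes at $y_j$. Therefore
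$$\nabla^jR(Y)=h(Y)-h(y_j),\qquad\nabla h=\nabla^{j+1}R .$$
The function $h$ depends only on $y_{j+1},\dots,y_{K-1}$, so it is independent of $(Y,y_j)$. Conditioning on those nodes and using Lemma 1(a) gives $E_j\le2sE_{j+1}$.

Next, $\nabla^KR=\nabla^KF$. Lemma 1(b) with $t=1/2-s\ge1/4$ gives $E_K\le4\cdot4^KK!$. Thus
$$E_0\le4(8sK)^K=4\cdot8^{-K}.$$
By Markov's inequality, with probability at least $3/4$ the nodes satisfy $\mathbb E_YR(Y)^2\le16\cdot8^{-K}$.

On this event, a Gaussian change of measure and the Cauchy–Schwarz inequality give, for all $|u|\le1/16$,
$$|T_sR(z+u)|=\Big|\mathbb E_Y\,R(Y)\,e^{\langle u,Y-z\rangle/s-|u|^2/(2s)}\Big|\le4\cdot8^{-K/2}e^{|u|^2/(2s)}\le4\Big(\frac{e^{1/8}}{\sqrt8}\Big)^K\le4\cdot2^{-K}.$$
Here $T_sR=T_{1/2}\psi-T_sP$. Finally, $\mathbb E\sum_j|y_j-z|^2=d/64$, so all nodes lie within $\sqrt d$ of $z$ with probability at least $63/64$. A union bound finishes the proof. ∎

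### 4.2 Proof of Theorem 1

Fix an $\varepsilon M$-cluster $U$. We show that one trial finds $U$ with probability at least
$$p=\tfrac3{16}\,\varepsilon M\,(8K)^{-d}, \tag{3}$$
and then compare this with the number of clusters that one trial can find.

**Step I: Isolating a maximizer.** Let $z=z(\xi)$ maximize $g_\xi$ over $\overline U$. The perturbation is at most $\varepsilon/8$ in absolute value, so
$$f(z)\ge\max_{\overline U}f-\varepsilon M/4\ge3\varepsilon M/4. \tag{4}$$
The function $f/M$ is $T_{1/2}$ applied to a $[0,1]$-valued function. Its gradient therefore has norm at most $\sqrt2\,\mathbb E\max(G_1,0)<1$. It follows that
$$f\ge\max_{\overline U}f-\varepsilon M/2\quad\text{on }B(z,2r),\qquad\text{and}\qquad B(z,2r)\subset U. \tag{5}$$
The inclusion holds because the first statement prevents the ball from meeting $\partial U$.

Apply Lemma 4 with $A=\overline U$ and $g=f/M$. By (2), the expected diameter is at most $3\varepsilon/128$. By Markov's inequality, the diameter is less than $r/2=\varepsilon/16$ with probability at least $1/2$. On the other hand, if $|x-z|=r$, then
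$$|\Theta(x)-\Theta(z)|^2=\sum_i4\sin^2\frac{x_i-z_i}2\ge\frac{4r^2}{\pi^2}\ge\frac{r^2}4 .$$
So, with probability at least $1/2$ over $\xi$,
$$g_\xi(x)<g_\xi(z)-\eta\qquad\text{whenever }|x-z|=r. \tag{6}$$
We condition on such a $\xi$.

**Step II: Guessing the nodes.** Let $\nu$ be the law of the nodes in the trial, and let $\nu_z=N(z,sI)^{\otimes K}$. Put $a=s/K=(8K)^{-2}$, and let $\bar y$ be the mean of the nodes. The product $\prod_j\phi_s(y_j-w)$ depends on $w$ only through the factor $\phi_a(\bar y-w)$. Hence
$$\frac{d\nu}{d\nu_z}=\frac{T_af(z+u)}{\phi_a(u)},\qquad u=\bar y-z .$$
The function $\log f(x)+|x|^2/2$ is a log-Laplace transform and so is convex. With $v=\nabla\log f(z)$, this gives
$$\log f(z+u)\ge\log f(z)+\langle v,u\rangle-|u|^2/2\qquad\text{for all }u. \tag{7}$$
Taking $u=v$ and using (1) and (4) shows that $|v|^2\le2\log(M/f(z))\le2K$. In particular, $a|v|^2\le1/2$.

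By (7) and Jensen's inequality, $T_af(z+u)\ge f(z)\exp(\langle v,u\rangle-|u|^2/2-ad/2)$. Since $a\le1/2$,
$$\frac{d\nu}{d\nu_z}\ge f(z)(2\pi a)^{d/2}\exp\Big(\langle v,u\rangle+\frac{|u|^2}{4a}-\frac{ad}2\Big)\ge f(z)(2\pi a)^{d/2}e^{-a|v|^2-d/4}\ge f(z)(8K)^{-d}.$$
This bound holds pointwise. The event of Proposition 1 at $z$ therefore has $\nu$-probability at least $\frac12f(z)(8K)^{-d}$. Call the trial *successful for $U$* if both this event and (6) hold. By (4), success has probability at least $p$.

**Step III: Counting.** In a successful trial, $|Q-g_\xi|\le4\cdot2^{-K}\le\eta/8$ on $B(z,r)$. Let $\tilde Q$ be any polynomial with
$$|\tilde Q-Q|\le\eta/8\quad\text{on }B(z,r). \tag{8}$$
By (6), $\tilde Q(z)$ exceeds every value of $\tilde Q$ on the sphere $|x-z|=r$. Thus $\tilde Q$ attains its maximum over the ball at an interior critical point. It is constant on the component of $\{\nabla\tilde Q=0\}$ through that point, so this component cannot meet the sphere. We conclude that
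$$\text{some connected component of }\{\nabla\tilde Q=0\}\text{ is contained in }B(z,r)\subset U. \tag{9}$$

Take $\tilde Q=Q$. Disjoint clusters for which the trial succeeds contain distinct components of $\{\nabla Q=0\}$. By Lemma 2 there are at most $(2K)^d$ components. Taking expectations gives $p\,N_{\varepsilon M}(f)\le(2K)^d$, and the theorem follows from (3). ∎

### 4.3 Proof of Theorem 2

**Step I: The cost of a trial.** Suppose first that a number $M\ge M(\mu)$ is given. Discard a trial if two of its nodes are found to be more than $3\sqrt d$ apart. This never happens in a successful trial.

Let $x_0$ be a rational point within distance $1$ of $y_0$, and write $P=\sum_{|\beta|<K}c_\beta(x-x_0)^\beta/\beta!$ in multi-index notation. There are at most $K^d$ coefficients, and they satisfy
$$c_\beta=\partial^\beta F(y_{|\beta|})-\sum_{\beta'\ge\beta,\ \beta'\ne\beta}c_{\beta'}\frac{(y_{|\beta|}-x_0)^{\beta'-\beta}}{(\beta'-\beta)!}.$$
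The function $F$ is an explicit sum of $n$ Gaussians and $2d$ trigonometric terms. Each $\partial^\beta F$ can therefore be evaluated to $L$ bits in time $\mathrm{poly}(\ell,K,L)$.

The recursion has depth $K$. Level $j$ magnifies errors by a factor of at most $\exp(|y_j-x_0|_1)=e^{O(d)}$. Passing to $Q=\sum_k(s/2)^k(\sum_i\partial_i^2)^kP/k!$ and evaluating within distance $\sqrt d+2$ of $x_0$ magnifies errors by a further factor $2^{\mathrm{poly}(d,K)}$.

It thus suffices to generate the random variables, and to compute, with $\mathrm{poly}(\ell,K)$ bits. In a successful trial this yields a dyadic polynomial $\tilde Q$ satisfying (8). By (9) and Lemma 2, we then output a point of $B(z,2r)$, to which (5) applies. One trial costs $\mathrm{poly}(\ell)K^{O(d)}$.

**Step II: Repetition.** We have $\pi^{-d/2}/n\le M(\mu)\le1$. Run trials with accuracy $\varepsilon/2$, which increases $K$ by $3$, for every power of two $M'$ between $\pi^{-d/2}/n$ and $2$. One of these values satisfies $M(\mu)\le M'\le2M(\mu)$.

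For that value, every $\varepsilon M(\mu)$-cluster is an $(\varepsilon/2)M'$-cluster, and the loss in (5) is at most $\varepsilon M(\mu)/2$. By (3), $1/p\le(n/\varepsilon)K^{O(d)}$. By Theorem 1, the family has at most $(n/\varepsilon)K^{O(d)}$ members. A union bound shows that $\mathrm{poly}(n,1/\varepsilon)K^{O(d)}$ trials give (a).

For (b), every point is an acceptable answer if $\max f\le\varepsilon M(\mu)$. Otherwise a large open ball containing a global maximizer is an $\varepsilon M(\mu)$-cluster, because $f$ vanishes at infinity. Apply (a) to this ball. Evaluate $f$ on the list to accuracy $\varepsilon\pi^{-d/2}/(4n)$ and return the best point. ∎

### 4.4 Proof of Corollary 1

We use the kernel mean embedding, as in Lopez-Paz et al. (2015). Let $k_x$ be the feature vector of the kernel $e^{-|x-y|^2}$ in its reproducing kernel Hilbert space $\mathcal H$. It has unit norm, and the norm of $\mathcal H$ dominates the supremum norm. Expanding in an orthonormal basis and applying the spectral gap to each coordinate gives
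$$\mathbb E\Big\|\frac1n\sum_ik_{X_i}-\mathbb Ek_{X_1}\Big\|_{\mathcal H}^2\le\frac1{n^2}\sum_{i,j}(1-\gamma)^{|i-j|}\le\frac2{\gamma n}.$$
Let $\mu_n$ be the empirical measure. With probability at least $0.9$,
$$\sup|(\mu_n-\mu)*\phi_{1/2}|\le\pi^{-d/2}\sqrt{20/(\gamma n)}\le\varepsilon M/4 .$$
Then $M(\mu_n)\le2M$ and $\sup|\mu_n*\phi_1-f|\le\varepsilon M/4$. Theorem 2 loses at most $\varepsilon M/2$ on $\mu_n*\phi_1$, and hence at most $\varepsilon M$ on $f$. ∎

### 4.5 Proof of Theorem 3

Both parts use one construction, which stores about $\log\log d$ bits in each coordinate. Put $b=\lfloor\frac13\log_2\log d\rfloor$ and $t=2^b$, and fix constants $\Delta$ and $\kappa\in(0,1)$. Consider $m$ constraints on $N$ Boolean variables, where $bd/2\le N\le bd$. Each constraint involves at most $\Delta$ variables, and each variable occurs in at least one and at most $\Delta$ constraints. In particular, $m\ge bd/(2\Delta)$.

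**Step I: Encoding the constraints.** Split the variables into $d$ blocks of $b$ bits, adding dummy bits if needed. Identify the assignments of a block with $\{0,\dots,t-1\}$. Let $\theta_a=-\pi+2\pi a/t$, and define the Fejér functions
$$W_a(\theta)=\frac1{t^2}\Big|\sum_{k=0}^{t-1}e^{ik(\theta-\theta_a)}\Big|^2=\sum_{|k|<t}\frac{t-|k|}{t^2}\,e^{ik(\theta-\theta_a)} .$$
They are nonnegative, they sum to $1$, and $W_a(\theta_a)=1$. A point $x\in\mathbb R^d$ thus defines a random assignment $A(x)$, in which block $j$ independently takes the value $a$ with probability $W_a(x_j)$. Every fixed assignment is encoded exactly by a point of $[-\pi,\pi]^d$.

Let $H(x)$ be the expected fraction of constraints satisfied by $A(x)$. It is an average of $m$ terms. Each term is a sum of at most $t^\Delta$ products, and each product has at most $\Delta$ factors $W_a(x_j)$ in distinct coordinates.

Let $\tilde W_a$ be obtained from $W_a$ by multiplying its $k$-th Fourier coefficient by $e^{k^2/2}$. Then $T_1\tilde W_a=W_a$ and $|\tilde W_a|\le e^{t^2/2}$. Replacing each $W_a$ by $\tilde W_a$ in $H$ gives a function $\tilde H$ with $\mathbb E\tilde H(x+G)=H(x)$.

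Each of the $m$ terms of $\tilde H$ is bounded by $e^{\Delta t^2}$ and shares a coordinate with at most $b\Delta^2$ terms. Since $t^2\le(\log d)^{2/3}$,
$$\operatorname{Var}\tilde H(x+G)\le2\Delta^3e^{2\Delta t^2}/d=o(1)$$
uniformly in $x$. Let $\psi_0$ equal $0$ where $\tilde H\le1-2\kappa/3$, equal $1$ where $\tilde H\ge1-\kappa/3$, and be affine in $\tilde H$ in between. By Chebyshev's inequality,
$$H(x)=1\ \Rightarrow\ T_1\psi_0(x)=1-o(1),\qquad H(x)\le1-\kappa\ \Rightarrow\ T_1\psi_0(x)=o(1). \tag{10}$$

**Step II: Building a KDE.** Put $n=2^{60d}$, $\sigma=(2\pi)^{-d/2}e^{-18d}$ and $\chi(y)=\min\{1,e^{18d-|y|^2/2}\}$. For $j=1,\dots,n$, independently draw $Z_j\sim N(0,I)$ and accept it with probability $\psi_0(Z_j)\min\{1,e^{|Z_j|^2/2-18d}\}$. The accepted part of each draw has density $\sigma\psi_0\chi$.

If $Z_j$ is accepted, let $p_j$ be a rational point within $n^{-1/2}$ of it. Otherwise let $p_j=je_1$. Let $\mu$ be the empirical measure of the points $p_j$.

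The vectors $\mathbf 1\{Z_j\text{ accepted}\}\,k_{Z_j}\in\mathcal H$ are independent and have norm at most $1$. With probability at least $0.99$, their average is within $10/\sqrt n$ of its mean. The function $e^{-|x|^2}$ is $1$-Lipschitz, and $\sum_je^{-|x-je_1|^2}\le3$. Accounting for sampling, rounding and the rejected points, we obtain for large $d$
$$\sup\big|\mu*\phi_{1/2}-\sigma T_{1/2}(\psi_0\chi)\big|\le14\,\pi^{-d/2}/\sqrt n\le\sigma e^{-d}.$$
Applying $T_{1/2}$ gives the same bound for $|f-\sigma T_1(\psi_0\chi)|$.

We have $\chi=1$ on $B(0,6\sqrt d)$. For $x\in[-\pi,\pi]^d$, this ball contains $x+G$ with probability $1-o(1)$. Together with (10), this gives for large $d$
$$M(\mu)\le1.1\sigma,\qquad f\ge0.9\sigma\ \text{ at encodings of solutions},\qquad f\le0.1\sigma\ \text{ on }\{H\le1-\kappa\}. \tag{11}$$

The acceptance probability is explicit and $\mathrm{poly}(d)$-Lipschitz. Each decision is therefore settled by $\mathrm{poly}(d)$ bits of precision, except with probability $1/(100n)$. So the construction takes time $2^{O(d)}$ and achieves (11) with probability at least $0.98$.

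**Step III: Proof of (a).** First let $\varepsilon\ge d^{-2}$. Apply the construction to the parity checks of Lemma 3, with $\kappa=\alpha/4$ and an even $N\in[bd/2,bd]$. There are at least $2^{N/2}$ codewords, and distinct codewords differ in more than $\alpha N$ bits.

Choose $R>\pi\sqrt d$ such that $f(x)\le0.1\sigma$ whenever $|x|\ge R$. For a codeword $\omega$, let
$$U_\omega=\{x:\ |x|<R,\ \ \mathbb E\operatorname{dist}(A(x),\omega)<\alpha N/2\},$$
where dist is the Hamming distance. These sets are bounded and open, and they are disjoint by the triangle inequality. The set $U_\omega$ contains the encoding of $\omega$.

Let $x\in\partial U_\omega$ with $|x|<R$. Then $\operatorname{dist}(A(x),\omega)$ has mean $\alpha N/2$ and is a sum of $d$ independent terms bounded by $b$. By Chebyshev's inequality, it lies in $[\alpha N/4,\alpha N]$ with probability at least $1/2$. In that case at least $\alpha N/4$ of the at most $N/2$ checks fail. Hence $H(x)\le1-\kappa$.

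By (11), each $U_\omega$ is a $0.8\sigma$-cluster, and so an $\varepsilon M(\mu)$-cluster. Their number is at least $2^{bd/4}=(\log d)^{\Omega(d)}$. The claim follows because $M(\mu)\ge0.9\sigma\ge e^{-19d}$ and $\log(d/\varepsilon)\le3\log d$.

Now let $\varepsilon<d^{-2}$, and put $\lambda^2=\frac12\log(1/\varepsilon)$. Let $R$ be a multiple of $\pi/\lambda$, and let $\mu$ have density
$$(2R)^{-d}\Big(1+\frac1d\sum_i\cos\lambda x_i\Big)\quad\text{on }[-R,R]^d .$$
We let $R\to\infty$ with $d$ and $\varepsilon$ fixed. At points of the cube at distance at least $\sqrt R$ from its boundary,
$$(2R)^df(x)=1+\frac{\varepsilon^{1/4}}d\sum_i\cos\lambda x_i+o(1).$$
In particular, $1\le(2R)^dM(\mu)\le2$ for large $R$.

Consider the open cubes of side $2\pi/\lambda$ that are centered at points of $(2\pi/\lambda)\mathbb Z^d$ and lie in this region. On each of them, $(2R)^df$ drops by at least $2\varepsilon^{1/4}/d-o(1)>2\varepsilon$ from the center to the boundary. They are thus disjoint $\varepsilon M(\mu)$-clusters. Their number is $(1-o(1))(2R)^d(\lambda/2\pi)^d\ge\frac12(\lambda/2\pi)^d/M(\mu)$. Since $\lambda^2\ge\frac13\log(d/\varepsilon)$ and $d$ is large, this proves (a).

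**Step IV: Proof of (b).** Given a formula as in Assumption 1, take the least large $d$ with $bd\ge N$. For large $N$ this gives $N\ge bd/2$. Build $\mu$ as in Step II, run the supposed algorithm with $\varepsilon=1/2$, and evaluate $f$ at its output $\hat x$.

Suppose that (11) holds and that the algorithm succeeds, which has probability at least $0.88$. If the formula is satisfiable, then $f(\hat x)\ge0.9\sigma-0.55\sigma=0.35\sigma$. If no assignment satisfies more than a fraction $1-\kappa$ of the clauses, then $H\le1-\kappa$ everywhere and $f(\hat x)\le0.1\sigma$.

The two cases are therefore distinguished in time $2^{O(d)}(\log d)^{O(c'd)}=2^{o(N)+O(c'N)}$. This contradicts Assumption 1 when $c'$ is small enough. ∎

## 5 Conclusions

When prominence and error are a constant fraction of the density scale $M$, both the number of significant modes per unit volume and the cost of finding them are of order $(\log d)^{\Theta(d)}$. The upper bounds follow from one fact: logarithmically many noisy copies of a point determine a low-degree polynomial that accurately represents the smoothed density near that point.

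We have not determined the constant in the exponent, and our results do not bound the number of modes of arbitrarily small prominence. We also leave open whether constant *relative* error can be reached in time $\mathrm{poly}(n)(\log d)^{O(d)}$ when $M/\max f$ is exponentially large.
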